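# Chaos and the Reproducibility Horizon of Wide Neural Actor Critic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the online neural actor-critic algorithm stays reproducible when both networks have $N$ hidden units and are normalized by $N^{-\beta}$, $\beta\in(1/2,1)$. On bounded time intervals the random fluctuations are known to be of order $N^{1/2-\beta}$. We show that this concentration can end abruptly if the learning and exploration rates are annealed to positive floors, however small. For almost every embedding of a large enough state space, there is an open set of Markov decision processes on which independent runs agree until a time close to $(\beta-\frac12)\lambda^{-1}\log N$, for a constant $\lambda>0$. From then until a time polynomial in $N$, the policy at a given state and the normalized return approximately follow a law that can be prescribed arbitrarily and that depends on neither $N$ nor $\beta$. Reproducibility therefore requires a width exponential in the training time, and the scaling only sets the exponent. The proof rests on a universality theorem: the infinite-width actor-critic equations can emulate arbitrary smooth flows, including uniformly hyperbolic ones.

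## 1 Introduction

Two runs of a deep reinforcement learning algorithm that differ only in their random seed can produce very different policies [1, 9]. Large-width theory suggests a remedy. Let the actor and the critic be the networks

$$P^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma(U^i\cdot(x,a)),\qquad Q^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma(W^i\cdot(x,a)),$$

trained online by stochastic gradient descent, with $N$ updates per unit of time. Georgoudios, Sirignano and Spiliopoulos [8] expand these outputs in $N$ on a fixed time interval. The first random term has order $N^{1/2-\beta}$, so wide networks with $\beta$ near one should be statistically robust. The constants in this expansion come from Grönwall's inequality, however, and do not tell us whether the robustness survives long training.

We answer two questions for rates that level off at positive values. How complicated can the infinite-width dynamics be? And how much reproducibility does the choice of $\beta$ buy?

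Theorem 3.4 shows that the limit equations can emulate arbitrary smooth flows. Our main result, Theorem 3.1, uses this to answer the second question. Let $\nu$ be any law on $[-1,1]$, and let $Y_t^N$ be the normalized return of the actor. On an open set of Markov decision processes, and up to any prescribed accuracy,

$$\operatorname{Var}(Y_t^N)\to0\ \text{ if }\ \lambda t<(\beta-\tfrac12)\log N,\qquad \operatorname{Law}(Y_t^N)\approx\nu\ \text{ if }\ \lambda t>(\beta-\tfrac12)\log N .$$

The second statement holds up to time $N^{(1-\beta)/3}$. The same transition occurs for the policy at a given state. After time $\frac12\lambda^{-1}\log N$, the second statement holds even if all runs share their initial weights.

The setting is benign. There is one agent in a finite, uniformly mixing environment. The networks can represent every function, the critic stays close to the true value function, and the step sizes vanish as $N\to\infty$. The discount factor is arbitrary and the state embedding is generic.

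The positive floors are needed for our construction. They are common in practice [16], and they may be placed as low as desired under the schedules of [8]. We make no claim about schedules that decay to zero, and we do not contradict the theorems of [8].

The closest works are [8] and [14]. The latter derives the limit equations for $\beta=1/2$. Both take $N\to\infty$ at a fixed time and then study the limit under decaying rates. Normalization effects in regression are treated in [24]. For supervised mean-field training, [5] bounds the long-time fluctuations, while [26] gives examples in which initialization fluctuations are amplified. Non-convergence of temporal difference learning with a nonlinear approximator goes back to [21], and non-gradient policy updates are analyzed in [17]. Chaos in learning has been traced to interacting agents [2, 19], to large step sizes [13] and to chaotic environments [23]. We know of no earlier universality theorem for the kernel limit of actor-critic, and of no earlier result locating the time at which its concentration fails.

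The proof has three difficulties.

The first is to produce complicated dynamics when the kernel is given and only rewards and transitions can be chosen. The algorithm does not reweight exploratory actions, so a state whose policy has become deterministic keeps pushing on the weights. This effect of off-policy samples was observed in [3, 15]. We show that the kernel turns such states into a programmable feedback for the other states. We combine this with the realization of vector fields on slow manifolds, an idea we take from Poláčik [18] and Vakulenko [22].

The second is that the drift of the kernel can exceed the random fluctuations, so it cannot be treated as an error term. We keep finitely many levels of the kernel hierarchy [8, 10] as additional state variables.

The third is to identify the law after every small-noise expansion has broken down. We couple the algorithm to a composition of smooth random maps and follow the stretching of short curves. This last step adapts the method of standard pairs [6] and is in the spirit of stochastic stability [12].

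Section 2 gives the model and Section 3 the results. Section 4 proves universality. Sections 5 and 6 develop the Gaussian approximation and the stretching argument, and Section 7 proves Theorem 3.1. Two technical lemmas are proved in the appendices.

## 2 The Actor-Critic Neural Network Model and Assumptions

The state space is $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^{d_x}$. There are two actions, which are distinct nonzero vectors of $\mathbb R^{d_a}$ labelled $+$ and $-$. When an action appears as a scalar, it stands for its label $\pm1$. We write $\xi=(x,a)$.

We fix a discount factor $\gamma\in(0,1)$ and an initial state distribution $\rho$ with full support. The transition probabilities $p(x'|x,a)$ are positive, and the rewards satisfy $|r|\le1$. For a policy $f$, let $Q^f$ be its state-action value function and $J(f)$ its expected discounted return from $\rho$.

**Assumption 2.1.**

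1. The activation $\sigma$ is real analytic and nonconstant. It is bounded, and so is each of its derivatives.
2. The initial weights are bounded and independent, with laws $v_0$ for $(C^i,W^i)$ and $\mu_0$ for $(B^i,U^i)$. The outer weights $C^i,B^i$ have mean zero and positive variance. The laws of $W^i$ and $U^i$ have supports with nonempty interior.

Sigmoid and tanh networks with truncated normal initialization are covered.

**Assumption 2.2.** The critic rate $\alpha>0$ is constant. The actor rate $\zeta_t>0$ and the exploration rate $\eta_t\in(0,1]$ are Lipschitz. After some time $t_*$ they equal constants $\zeta>0$ and $\eta\in(0,1)$.

An example is $\zeta_t=\max\{\zeta,(1+t)^{-1}\}$ and $\eta_t=\max\{\eta,(1+\log^2(1+t))^{-1}\}$.

Put $\ell_x=\frac12(P(x,+)-P(x,-))$ and $y_x=\tanh\ell_x$. The softmax policy and the exploration policy are

$$f(x,a)=\tfrac12(1+ay_x),\qquad g(x,a)=\tfrac12\big(1+a(1-\eta_t)y_x\big).$$

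The critic process $\xi_k$ moves by $p$. The actor process $\tilde\xi_k=(\tilde x_k,\tilde a_k)$ moves by $\tilde p=\gamma p+(1-\gamma)\rho$. Both draw their next action from the current $g$, and their moves are conditionally independent.

Let $\phi_\xi(c,w)=c\,\sigma(w\cdot\xi)$ and $\tilde\phi_x=\frac12(\phi_{(x,+)}-\phi_{(x,-)})$. The updates of [8] are

$$
\begin{aligned}
(C,W)^i_{k+1}&=(C,W)^i_k+\alpha N^{\beta-2}\big[r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k)\big]\nabla\phi_{\xi_k}(C^i_k,W^i_k),\\
(B,U)^i_{k+1}&=(B,U)^i_k+\zeta_{k/N}N^{\beta-2}\,Q_k(\tilde\xi_k)\,(\tilde a_k-y_{k,\tilde x_k})\,\nabla\tilde\phi_{\tilde x_k}(B^i_k,U^i_k).
\end{aligned}\tag{2.1}
$$

We write $f^N_t$ for the softmax policy after $\lfloor Nt\rfloor$ updates.

Define the kernels $A_{\xi\xi'}=\langle\nabla\phi_\xi\cdot\nabla\phi_{\xi'},v_0\rangle$ and $K_{xx'}=\langle\nabla\tilde\phi_x\cdot\nabla\tilde\phi_{x'},\mu_0\rangle$. For fixed $g$, let $\mathbb P^g$ and $\pi^g$ be the transition matrix and stationary law of the critic process. Let $d^g$ be the stationary state distribution of the actor process. Products and powers of vectors are componentwise. The limit equations of [8] read

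$$\dot Q=\alpha A\operatorname{diag}(\pi^g)(r+\gamma\mathbb P^gQ-Q),\qquad \dot y=\zeta_t(1-y^2)\,KF(y,Q),\qquad (y_0,Q_0)=0,\tag{2.2}$$

where

$$F_x(y,Q)=d^g(x)\sum_a g(x,a)Q(x,a)(a-y_x).$$

These expressions, and also $Q^g$ and $J(f)$, extend smoothly to $y$ in a neighbourhood of $[-1,1]^{\mathcal X}$. If $Q(x,a)=\bar Q+a\Delta$, then for $t\ge t_*$,

$$F_x=d^g(x)\big[-\eta\bar Qy_x+\Delta(1-(1-\eta)y_x^2)\big],\qquad\text{so}\quad F_x=-\eta\,d^g(x)Q(x,-)\ \text{ at }y_x=1.\tag{2.3}$$

**Lemma 2.3.** For Lebesgue almost every $(x_1,\dots,x_n)$, the matrices $A$ and $K$ and the covariance matrix of the initial outputs $(\ell,Q)$ are positive definite, and every minor of $K$ is nonzero.

The proof is in Appendix A. We call such state spaces *generic*.

## 3 Main Results

We write $\mathcal W_1$ for the Wasserstein distance of order one.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Let $\nu$ be a probability measure on $[-1,1]$ and let $\varepsilon\in(0,1/4)$. There is $n_0=n_0(\nu,\varepsilon)$ such that every generic state space with $n\ge n_0$ admits a nonempty open set $\mathcal O$ of pairs $(p,r)$, a state $o$, and constants $\lambda>0$, $J_0\in\mathbb R$, $J_1>0$ with the following property.

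Let $(p,r)\in\mathcal O$ and $\beta\in[\frac12+\varepsilon,1-\varepsilon]$. Let $Y^N_t$ be either $2f_t^N(o,+)-1$ or $(J(f^N_t)-J_0)/J_1$. Then, for all large $N$:

1. For every $t\ge0$,
$$\operatorname{Var}(Y^N_t)\le N^{1-2\beta+\varepsilon}e^{2\lambda t},$$
and the same bound holds for every $f^N_t(x,a)$. In particular these variances are at most $N^{-\varepsilon}$ when $\lambda t\le(\beta-\frac12-\varepsilon)\log N$.

2. If $\lambda t\ge(\beta-\frac12+\varepsilon)\log N$ and $t\le N^{(1-\beta)/3}$, then
$$\mathcal W_1\big(\operatorname{Law}(Y_t^N),\nu\big)\le\varepsilon .$$

3. If moreover $\lambda t\ge(\frac12+\varepsilon)\log N$, the bound in part 2 holds for the conditional law given the initial weights, for all initial weights outside a set of probability at most $1/N$.

**Remark 3.2.** Take $\nu=\frac12(\delta_{-1}+\delta_1)$. Part 2 gives

$$\operatorname{Var}(f_t^N(o,+))\ge(1-\varepsilon)^2/4,\qquad \operatorname{Var}(J(f_t^N))\ge(1-\varepsilon)^2J_1^2 .$$

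The first bound is nearly the largest variance that a probability can have. For a long training time $t$, both bounds hold at every width between $t^{3/(1-\beta)}$ and $\exp(\lambda t/(\beta-\frac12+\varepsilon))$. By part 3, no improvement in the concentration of these initial weights can postpone the transition much beyond $\frac12\lambda^{-1}\log N$.

### 3.1 Universality of the limit equations

Let $M$ be a closed manifold that embeds with trivial normal bundle in some Euclidean space. Parallelizable manifolds and spheres qualify, and any smooth vector field on a closed ball extends to a sphere. Let $\varphi_s$ be a smooth flow on $M$ and let $h:M\to(-1,1)$ be smooth.

**Definition 3.3.** Consider a smooth differential equation on an open subset of $\mathbb R^q$, with flow $\Phi$, a starting point, and finitely many continuous real functions called outputs. It *$\delta$-emulates* $(\varphi,h)$ if there are $T>0$ and a smooth embedding $E:M\times\mathbb B\to\mathbb R^q$, where $\mathbb B=[-1,1]^{q-\dim M}$, whose image $\mathcal D$ has the following properties.

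- (a) $\Phi_T$ maps $\mathcal D$ into its interior, and $E^{-1}\Phi_TE$ is at $C^2$ distance less than $\delta$ from $(m,w)\mapsto(\varphi_1m,0)$.
- (b) For $s\in[1,2]$, each output at $\Phi_{sT}E(m,w)$ differs from $h(\varphi_sm)$ by less than $\delta$.
- (c) The orbit of the starting point enters the interior of $\mathcal D$.

We call $E$ the chart. We use a fixed $C^2$ distance in the $M$ variables. In the $w$ variables we use the maximum norm and its operator norms, so that no constant depends on $\dim\mathbb B$.

**Theorem 3.4.** Given $(M,\varphi,h)$ and $\delta>0$, there is $n_0$ with the following property. Every generic state space with $n\ge n_0$ admits a nonempty open set $\mathcal O$ of pairs $(p,r)$ for which (2.2), considered from time $t_*$ on, $\delta$-emulates $(\varphi,h)$ with outputs $y_o$ and $(J(f)-J_0)/J_1$. The objects $E$, $T$, $o$, $J_0$ and $J_1>0$ are the same throughout $\mathcal O$.

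## 4 Universality of the Leading Order Limit Equations

Fix $(M,\varphi,h,\delta)$. In this section "emulates" means "$\delta$-emulates $(\varphi,h)$". The property is unaffected by smooth changes of coordinates and by constant changes of time scale.

### 4.1 Two Stability Properties

**Lemma 4.1.** Emulation persists, with the same $E$ and $T$, under small changes of the vector field in $C^2$ on compact sets, of the outputs in $C^0$ on compact sets, and of the starting point.

*Proof.* The conditions are strict, and they involve only compact sets of initial data and bounded times. ∎

**Lemma 4.2.** Consider

$$\dot z=X_1(z,w,\tau),\qquad\tau\dot w=X_2(z,w,\tau),$$

with coefficients smooth, and outputs continuous, up to $\tau=0$. Suppose that $X_2(z,w^*(z),0)=0$ for a smooth map $w^*$, and that $\partial_wX_2$ is Hurwitz at these points. Suppose that the reduced equation $\dot z=X_1(z,w^*(z),0)$ emulates from $z_0$, with the outputs evaluated at $(z,w^*(z),0)$.

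Let the starting points $(z_\tau,w_\tau)$ satisfy $z_\tau\to z_0$. Let $w_\tau$ stay in a compact subset of the basin of $w^*(z_0)$ for $\dot w=X_2(z_0,w,0)$. Then for every small $r_0>0$ and all sufficiently small $\tau$, the full system emulates, with chart $(E,\,w^*(E)+r_0w')$, where $w'$ ranges over a unit cube.

*Proof.* Tikhonov's theorem ([20]; see also [11, Chapter 11]) states that the solution from $(z,w)$ converges to $(\bar z_t,w^*(\bar z_t))$ as $\tau\to0$, where $\bar z$ is the reduced solution from $z$. The convergence is uniform for $0<T_1\le t\le T_2$. It is also uniform on compact sets of data for which $w$ lies in the basin of $w^*(z)$ and $\bar z$ exists up to $T_2$.

Adjoin the first and second variational equations to the system. The enlarged fast Jacobian is block triangular with diagonal blocks $\partial_wX_2$. Its equilibrium is obtained by differentiating $w=w^*(z)$. The new fast equations are successively linear, so the basin contains all values of the new variables. The enlarged reduced equation consists of the reduced equation and its variational equations.

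Tikhonov's theorem therefore gives convergence in $C^2$ with respect to the data. In the new chart, the time-$T$ map converges in $C^2$ to the old map with the coordinate $0$ appended. This proves (a). Convergence in $C^0$ proves (b) and (c). ∎

### 4.2 Reduction to a Quadratic Equation

**Lemma 4.3.** There are integers $n_1,n_2$, affine maps $\mathsf a_0:\mathbb R^{n_2}\to\mathbb R^{n_2}$ and $\mathsf o:\mathbb R^{n_2}\to\mathbb R$, and matrices $L\in\mathbb R^{n_1\times n_2}$ and $\Theta\in\mathbb R^{n_2\times n_1}$, such that

$$\dot z=\mathsf a_0(z)+\Theta(Lz)^2\quad\text{on }\{|\mathsf o|<1\}$$

emulates from $0$ with output $\mathsf o$, and $\mathbf 1\cdot Lz=\mathsf o(0)-\mathsf o(z)$.

*Proof.* Take a trivial tubular neighbourhood of $M$. Add one normal direction $w_1$, with ambient coordinate $z_1=h(m)+r_0w_1\in(-1,1)$. In this chart let $m$ follow $\varphi$ and let $\dot w=-\Lambda w$. For large $\Lambda$ this equation emulates with output $z_1$. By the Weierstrass theorem in $C^2$ and Lemma 4.1, so does some polynomial equation.

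For each monomial of degree at least two, up to the degree of this equation, choose a factorization $z^{\mathbf k}=z_iz^{\mathbf k'}$. Add a variable satisfying

$$\tau\dot w_{\mathbf k}=z_iw_{\mathbf k'}-w_{\mathbf k},$$

where $w_{\mathbf k'}$ means $z^{\mathbf k'}$ in degree one. Replace the monomials in the equation for $z$ by the $w_{\mathbf k}$. For frozen $z$ the fast system is affine and triangular with diagonal $-1$. Lemma 4.2 gives a quadratic equation that emulates.

Translate the starting point to the origin, and write each quadratic form as a linear combination of squares of linear forms. Finally, append a zero column to $\Theta$ and a row to $L$, chosen so that the last identity holds. ∎

Set $n_0=2(n_1+n_2+1)+1$, and fix a generic state space with $n\ge n_0$. Choose a set $\mathcal I=\mathcal I_1\sqcup\mathcal I_2\sqcup\{o\}$ of *active* states with $|\mathcal I_i|=n_i$. The remaining states form the set $\mathcal S$ of *saturated* states. Note that $|\mathcal S|>|\mathcal I|$.

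### 4.3 The Equation at the Active States

**Lemma 4.4.** For every $y^0\in(-1,1)^{\mathcal I}$ there are an affine map $\mathsf a$, a vector $\kappa$ with $\kappa_o=0$, and a constant $c_0$, such that

$$\dot y=(1-y^2)\big[\mathsf a(y)+K_{\mathcal{II}}(\kappa y^2)\big]\tag{4.1}$$

emulates from $y^0$ on $(-1,1)^{\mathcal I}$, with outputs $y_o$ and $c_0-\kappa\cdot y$.

*Proof.* Let $G=\operatorname{diag}(1-(y^0)^2)K_{\mathcal{II}}$, and let the subscripts $1,2$ refer to $\mathcal I_1,\mathcal I_2$. The block $G_{11}$ is invertible. Consider

$$\dot z=\mathsf a_0(z)+\Theta u^2,\qquad\dot u=\Lambda(Lz-u)+G_{11}u^2,\qquad\dot y_o=\Lambda(1-y_o^2)(\mathsf o(z)-y_o),\tag{4.2}$$

started at $(0,0,y^0_o)$. The fast variables have the stable equilibrium $u=Lz$, $y_o=\mathsf o(z)$. By Lemmas 4.2 and 4.3, we can fix $\Lambda$ so large that (4.2) emulates with outputs $y_o$ and $\mathsf o(0)-\mathbf 1\cdot u$.

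Put $\Xi=(\Theta-G_{21})G_{11}^{-1}$. For small $\varsigma>0$, take $\kappa=\varsigma^{-1}\mathbf 1_{\mathcal I_1}$ and use the coordinates

$$y_1=y_1^0+\varsigma u,\qquad y_2=y_2^0+\varsigma(z-\Xi u).$$

On $\mathcal I_1$ the vector $\kappa y^2$ equals $\varsigma u^2$ plus an affine function. So, given any affine functions $\mathsf a_1,\mathsf a_2,\mathsf a_3$ of $(z,u,y_o)$, we can choose $\mathsf a$ so that (4.1) becomes

$$
\begin{aligned}
\dot u&=\frac{1-y_1^2}{1-(y_1^0)^2}\,[\mathsf a_1+G_{11}u^2],\\
\dot z-\Xi\dot u&=\frac{1-y_2^2}{1-(y_2^0)^2}\,[\mathsf a_2+G_{21}u^2],\\
\dot y_o&=(1-y_o^2)\,[\mathsf a_3+\varsigma K_{o1}u^2].
\end{aligned}
$$

Choose $\mathsf a_1=\Lambda(Lz-u)$, $\mathsf a_2=\mathsf a_0-\Xi\mathsf a_1$ and $\mathsf a_3=\Lambda(\mathsf o(z)-y_o)$. As $\varsigma\to0$, this system converges to (4.2) in $C^2$ on compact sets. Also, $\kappa\cdot y-\mathbf 1\cdot u$ is constant. Lemma 4.1 completes the proof. ∎

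### 4.4 Construction of the Markov Decision Process

We first replace the critic by the exact value function.

**Lemma 4.5.** There are positive transition probabilities $p$, real rewards $r$, and constants $J_0$ and $J_1>0$, such that

$$\dot y=(1-y^2)\,KF(y,Q^g)\tag{4.3}$$

emulates from $0$ with outputs $y_o$ and $(J(f)-J_0)/J_1$.

*Proof.* **Step 1: a force that the active states do not feel.** For $s\in\mathcal S$, the matrices $K_{\mathcal I,\mathcal S\setminus\{s\}}$ and $K_{\mathcal I\cup\{s\},\mathcal S}$ have full row rank by Lemma 2.3. Hence neither $F\mapsto F_s$ nor $F\mapsto(K_{\mathcal{SS}}F)_s$ vanishes identically on $\ker K_{\mathcal{IS}}$.

Choose $F^*\in\ker K_{\mathcal{IS}}$ such that all entries of $F^*$ and of $\vartheta=K_{\mathcal{SS}}F^*$ are nonzero. By exchanging the labels of the two actions at some saturated states, we may assume $\vartheta>0$.

Let $d_0=(1-\gamma)\rho+\gamma\delta_o$, and define

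$$\psi_s(y_s)=R\,d_0(s)\,g(s,+)(1-y_s)+F_s^*\big(\eta^{-1}g(s,-)(1+y_s)-1\big).$$

Both terms are polynomials that vanish at $y_s=1$, and $g(s,+)\ge\eta/2$. So we can fix $R$ so large that $\psi_s\ge0$ on $[-1,1]$ and

$$\Upsilon_s:=R+F_s^*/(\eta d_0(s))>0\qquad\text{for all }s\in\mathcal S .$$

Consider the equation

$$\dot\ell_{\mathcal S}=\vartheta+K_{\mathcal{SS}}\psi,\qquad\dot\ell_{\mathcal I}=K_{\mathcal{IS}}\psi,\qquad\ell(0)=0.\tag{4.4}$$

The function $\sum_s\int_{\ell_s}^\infty\psi_s(\tanh u)\,du$ is finite and nonnegative. Its time derivative is $-\vartheta\cdot\psi-\psi\cdot K_{\mathcal{SS}}\psi\le-\vartheta\cdot\psi$. Thus $\psi$ is integrable in time. It follows that $\ell_{\mathcal S}=\vartheta t+O(1)$ and that $y_{\mathcal I}$ converges to some $y^0\in(-1,1)^{\mathcal I}$. Apply Lemma 4.4 to this $y^0$ to obtain $\mathsf a$, $\kappa$ and $c_0$.

**Step 2: transitions and rewards.** Let $\tau>0$ be small, and let $j$ denote an active state. For $x'\ne o$ set

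$$p(x'|x,a)=\tau(q_0+a\,q_{x'x}),$$

and put the remaining mass at $o$. Here $q_{x'x}=0$ unless $x'\in\mathcal S$ and $x\in\mathcal I$. The numbers $q_{sj}$, $q_0>\max|q_{sj}|$ and $c_s$ will be chosen below, independently of $\tau$. Define

$$Q^*(s,+)=R,\qquad Q^*(s,-)=-\frac{F_s^*+\tau c_s}{\eta d_0(s)},\qquad Q^*(j,a)=\tau(1+a\Delta_j),\quad\Delta_j=-\frac{\kappa_j}{(1-\eta)d_0(j)} .$$

Let $V^*(s)=(1-\frac\eta2)Q^*(s,+)+\frac\eta2Q^*(s,-)$ and $V^*(j)=\tau$. The rewards are

$$r(x,a)=Q^*(x,a)-\gamma\sum_{x'}p(x'|x,a)V^*(x').$$

For a policy $g$ put $\mathcal E^g(x)=\sum_ag(x,a)Q^*(x,a)-V^*(x)$. The Bellman equation gives

$$Q^g-Q^*=\gamma\mathbb P^g(Q^g-Q^*)+\gamma\,p\,\mathcal E^g .$$

For the exploration policy we have $\mathcal E^g(o)=0$, $\mathcal E^g(j)=O(\tau)$ and $\mathcal E^g(s)=O(|1-y_s|)$. Every state other than $o$ is entered with probability $O(\tau)$. Therefore

$$Q^g=Q^*+O(\tau^2+\tau|1-y_{\mathcal S}|).\tag{4.5}$$

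The stationarity equation of the actor process gives $d^g=d_0+O(\tau)$, and then

$$d^g(s)=d_0(s)+\tau\gamma\Big(q_0+(1-\eta)\sum_jq_{sj}d_0(j)y_j\Big)+O(\tau^2).\tag{4.6}$$

Substitute these expansions into (2.3). Up to errors $O(\tau^2+\tau|1-y_{\mathcal S}|)$,

$$
\begin{aligned}
F_s&=F_s^*+\psi_s(y_s)+\tau\Big[c_s+\frac{\gamma F_s^*}{d_0(s)}\Big(q_0+(1-\eta)\sum_jq_{sj}d_0(j)y_j\Big)\Big],\\
F_j&=\tau\big[\kappa_jy_j^2+d_0(j)(\Delta_j-\eta y_j)\big].
\end{aligned}
$$

All $F_s^*$ are nonzero and $K_{\mathcal{IS}}$ is onto. So the $q_{sj}$ and $c_s$ can produce any affine term at the active states, and we choose them so that

$$(KF)_{\mathcal I}=K_{\mathcal{IS}}\psi+\tau\big[\mathsf a(y_{\mathcal I})+K_{\mathcal{II}}(\kappa y_{\mathcal I}^2)\big]+O(\tau^2+\tau|1-y_{\mathcal S}|).\tag{4.7}$$

Adding a multiple of $(d_0(s))_s$ to a column $(q_{sj})_s$ changes $F_{\mathcal S}$ at order $\tau$ by a multiple of $F^*$, which does not affect (4.7). Since $\sum_s\Upsilon_sd_0(s)>0$, we may also require

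$$\sum_s\Upsilon_sq_{sj}=0\quad\text{for all }j.\tag{4.8}$$

The choices are made in the order $q_{sj}$, $q_0$, $c_s$.

**Step 3: the initial transient.** At $\tau=0$, equation (4.3) in the variables $\ell$ is (4.4). Fix a large time $t_1$. For small $\tau$, the solution at $t_1$ is close to that of (4.4). After $t_1$, the vector $\psi$ is so small that every $\ell_s$ keeps increasing at speed at least $\frac12\min\vartheta$.

Thus $1-y_s\le\tau^3$ after a further time $O(\log(1/\tau))$. During that time $\ell_{\mathcal I}$ changes by $O(e^{-ct_1}+\tau\log(1/\tau))$. Letting $t_1\to\infty$ slowly as $\tau\to0$, we find points of the orbit at which

$$(y_{\mathcal I},w)\to(y^0,0),\qquad w:=(1-y_{\mathcal S})/\tau^2 .$$

**Step 4: the slow motion.** Use the variables $(y_{\mathcal I},w)$ and the time $\tau t$. The functions $d^g$ and $Q^g$ are smooth in $(y,\tau)$. By (4.7), $y_{\mathcal I}$ solves (4.1) up to a term that is $\tau$ times a smooth function. Moreover,

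$$\tau\dot w_s=-(2\vartheta_s+O(\tau))\,w_s .$$

This is the form required by Lemma 4.2.

It remains to identify the return. Telescoping the definition of $r$ gives

$$J(f)=\sum_x\rho(x)V^*(x)+\frac1{1-\gamma}\sum_xd^f(x)\mathcal E^f(x).$$

We have $\mathcal E^f(j)=\tau\Delta_jy_j$. For bounded $w$ we have $\mathcal E^f(s)=\frac\eta2\Upsilon_s+\tau c_s/(2d_0(s))+O(\tau^2)$. The expansion (4.6) holds for $d^f$ without the factor $1-\eta$. By (4.8), the saturated states contribute a constant plus $O(\tau^2)$. Hence, for a suitable constant $J_0$,

$$J(f)=J_0+J_1\big(c_0-\kappa\cdot y_{\mathcal I}+O(\tau)\big),\qquad J_1=\frac\tau{(1-\gamma)(1-\eta)} .$$

Lemmas 4.2 and 4.4 now give the result for small $\tau$. ∎

For later use we record two facts about this chart.

- **(F1)** The coordinates $y_{\mathcal S}$ do not depend on $m\in M$, and $|y_j|<1$ for $j\in\mathcal I$.
- **(F2)** By (4.5), for small $\tau$ the function $Q^g$ is nonconstant, $Q^g(j,+)+Q^g(j,-)\neq0$, and $|Q^g(s,+)(1-y_s)|<|Q^g(s,-)(1+y_s)|$.

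### 4.5 Proof of Theorem 3.4

Multiply the rewards of Lemma 4.5, and $J_0$ and $J_1$, by a small $\varrho>0$. Write $Q=\varrho\hat Q$. Then $\hat Q$ solves the critic equation for the unscaled rewards, while

$$\dot y=\varrho\,\zeta_t(1-y^2)KF(y,\hat Q).$$

At time $t_*$ we have $y=O(\varrho)$ and $\hat Q=O(1)$.

For frozen $y$, the equation for $\hat Q$ is affine with equilibrium $Q^g$. Since $\mathbb P^g$ has norm at most one on $L^2(\pi^g)$, the matrix $\operatorname{diag}(\pi^g)(I-\gamma\mathbb P^g)$ has positive definite symmetric part. So the quadratic form of $A^{-1}$ is a strict Lyapunov function for the error $\hat Q-Q^g$.

Apply Lemma 4.2 in the time $\varrho\zeta t$. The reduced equation is (4.3), so (2.2) emulates for small $\varrho$. We take $\varrho$ small enough that the rewards lie in $(-1,1)$. The equations and outputs depend smoothly on $(p,r)$, and Lemma 4.1 gives the open set $\mathcal O$. ∎

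## 5 Pre-Limit Equations and Gaussian Approximation

From now on $\beta\in[\frac12+\varepsilon,1-\varepsilon]$, and we put $\iota=N^{(\beta-1)/2}\le N^{-\varepsilon/2}$. An event has *overwhelming probability* if it fails with probability at most $Ce^{-c\log^2N}$.

### 5.1 A Closed System

Let $v_k^N$ be the empirical measure of the critic weights, and let $\mathcal V_\xi=\nabla\phi_\xi\cdot\nabla$. Define the arrays

$$b^{(0)}=\iota^{-1}\big(\langle\mathcal V_\xi\phi_{\xi'},v^N_k\rangle-A_{\xi\xi'}\big),\qquad b^{(i)}=\iota^{i-1}\langle\mathcal V_{\xi^1}\cdots\mathcal V_{\xi^i}\mathcal V_\xi\phi_{\xi'},v^N_k\rangle\quad(i\ge1).$$

Define the corresponding arrays for the actor using $\tilde\phi$ and $K$. Let $b$ collect all these arrays for $i\le i_0=\lceil2/\varepsilon\rceil$.

Suppose that $Q$ and the outer weights are bounded. By (2.1) and Taylor's formula, one update changes $b^{(i)}$ by $\iota/N$ times a slice of $b^{(i+1)}$, multiplied by the rate and the sample-dependent scalar in (2.1). The remainder is $O(N^{-2})$. Since $b^{(i_0+1)}=O(\iota^{i_0})=O(1/N)$, the system closes.

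Put $Z=(\ell,Q,b)$ and $\omega_k=(\xi_k,\tilde\xi_k)$. Then

$$Z_{k+1}=Z_k+\tfrac1NH(Z_k,\omega_k,\omega_{k+1})+O(N^{-2}),\qquad H=H^0+\iota H^1 .\tag{5.1}$$

Here $H^0$ and $H^1$ are smooth in $(y,Q,b)$ and do not depend on $N$. The function $H^0$ has no $b$ component, and its other components are

$$\zeta_t\,Q(\tilde\xi)(\tilde a-y_{\tilde x})K_{\cdot\tilde x},\qquad\alpha\big(r(\xi)+\gamma Q(\xi')-Q(\xi)\big)A_{\cdot\xi}.$$

Given the past $\mathcal F_k$, the sample $\omega_{k+1}$ has law $\mathsf P_{Z_k}(\omega_k,\cdot)$. The entries of $\mathsf P_z$ are smooth in $y$ and bounded below. We suppress the Lipschitz dependence on $t\le t_*$.

A bar denotes the average over a stationary transition of $\mathsf P_z$. Thus $\bar H^0$ is the vector field (2.2), written in the variables $(\ell,Q)$. Let $\mathsf p(z,\cdot)$ be the centred solution of the Poisson equation for which

$$D(z,\omega,\omega')=H(z,\omega,\omega')-\bar H(z)+\mathsf p(z,\omega')-\mathsf p(z,\omega)\tag{5.2}$$

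has mean zero given $\omega$. Write $D=D^0+\iota D^1$. Let $\mathcal C=\overline{D^0(D^0)^\top}$, regarded as a matrix on the $(\ell,Q)$ components. It is a smooth function of $(y,Q)$.

### 5.2 The Law over One Time Window

We now express states in the coordinates $(y,Q,b)$. Let $\Phi^N$ be the flow of $\bar H$ and $\Phi$ the flow of (2.2). On bounded sets and bounded time intervals, $\Phi^N=(\Phi,\mathrm{id})+O(\iota)$, together with all derivatives.

Fix a window length $T'$. Let $\mathsf J_t$ be the propagator from $t$ to $T'$ of the linearization of $\bar H^0$ along $\Phi_tz$, taken in the variables $(\ell,Q)$. The coefficients of this linearization are smooth in $(y,Q)$. Set

$$\Sigma(z)=\int_0^{T'}\mathsf J_t\,\mathcal C(\Phi_tz)\,\mathsf J_t^\top dt,\qquad\Gamma(z)=\operatorname{diag}\big(1-y(\Phi_{T'}z)^2,\ \mathbf 1\big)\,\Sigma(z)^{1/2}.$$

**Lemma 5.1.** Let $t'=0$ or $t'\ge t_*$. Condition on the past at step $\lfloor Nt'\rfloor$. Suppose that the state $z$ and the outer weights at that step obey a fixed bound. Then the following hold uniformly.

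1. During the next $T'$ units of time, the outer weights change by $O(\iota^2)$ and $b$ changes by $O(\iota)$. With overwhelming probability,
$$\sup_{t\le T'}|Z_{\lfloor N(t'+t)\rfloor}-\Phi^N_t(z)|\le N^{-1/2}\log N .$$

2. The law of $Z_{\lfloor N(t'+T')\rfloor}$ is within $CN^{-1/2-\varepsilon/4}$, in $\mathcal W_1$, of the law of $\Phi^N_{T'}(z)+N^{-1/2}\Gamma(z)\mathcal N$. Here $\mathcal N$ is a standard Gaussian vector.

The proof is in Appendix B.

**Lemma 5.2.** In Theorem 3.4, the chart and the set $\mathcal O$ can be chosen so that $\mathcal C$ is positive definite on $\mathcal D$.

*Proof.* Use the unscaled rewards first, and take $Q=Q^g$ over the chart of Lemma 4.5. The two sampling chains are independent, so $\mathcal C$ is block diagonal.

At $Q=Q^g$ the temporal difference error has mean zero given $\xi$. Its conditional variance is positive, because $Q^g$ is nonconstant and all transitions are possible. The critic block is therefore a positive diagonal matrix multiplied on both sides by $A$.

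Suppose that $c$ is a null vector of the actor block. Then $c\cdot D^0$ vanishes on every transition. Taking $\omega'=\omega$ in (5.2) shows that $(Kc)_xQ^g(x,a)(a-y_x)$ is independent of $(x,a)$. By (F2) at a saturated state, this constant is zero. By (F1) and (F2), every state has an action with $Q^g(x,a)(a-y_x)\ne0$. Hence $Kc=0$, and $c=0$.

Scaling $(r,Q)$ by $\varrho$ multiplies $\mathcal C$ by $\varrho^2$. By compactness, it suffices to take the radius $r_0$ in the last application of Lemma 4.2 small, and then to shrink $\mathcal O$. ∎

## 6 Stretching of Curves

Let $M$ be the unit tangent bundle of a closed hyperbolic surface, $\varphi$ its geodesic flow, and $\mathrm{vol}$ its invariant Liouville probability measure. There is a smooth global frame $X^+,X^0,X^-$ in which $D\varphi_s=\operatorname{diag}(e^s,1,e^{-s})$. The flow of $X^+$ is the horocycle flow. Furstenberg's theorem [7] states that $\mathrm{vol}$ is its only invariant probability measure.

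On $M\times\mathbb B$ we use this frame together with the coordinate vectors of $\mathbb B$, the maximum norm, and the resulting path distance. Write a tangent vector as $\mathsf v=(\mathsf v^+,\mathsf v')$, where $\mathsf v^+$ is its $X^+$ component. The *cone* is the set $\{|\mathsf v'|\le\sqrt\delta\,|\mathsf v^+|\}$.

A map on $M\times\mathbb B$ is *admissible* if it is within $\delta$ in $C^2$ of $(m,w)\mapsto(\varphi_1m,\Pi w)$, for some coordinate projection $\Pi$.

**Lemma 6.1.** Given $h$ and $\varepsilon$, the following hold for all small $\delta$, whatever the dimension of $\mathbb B$.

1. Admissible maps are $e^{1+\varepsilon/20}$-Lipschitz.

2. For each $N$, let $c:[-\log N,\log N]\to M\times\mathbb B$ be a $C^2$ curve whose velocity $\mathsf v$ lies in the cone. Assume that the frame components of $\mathsf v$ satisfy $|\dot{\mathsf v}|\le C_1|\mathsf v|^2$, with $C_1$ independent of $N$. Apply $k=k_N\to\infty$ admissible maps in succession, and assume that all images stay in $M\times\mathbb B$. Let $m_k(\theta)$ be the $M$ component of the final image of $c(\theta)$. Let $\theta$ be standard normal, conditioned on $|\theta|\le\log N$. If $e^{(1-\varepsilon/20)k}\inf|\mathsf v|\to\infty$, then for large $N$ and all $s\in[1,2]$,
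$$\mathcal W_1\big(\operatorname{Law}(h(\varphi_sm_k(\theta))),\,h_*\mathrm{vol}\big)\le\varepsilon/4 .$$

The threshold for $N$ in part 2 depends on the curves and maps only through $C_1$ and the rates of the two divergences.

*Proof.* In this proof $C$ depends only on $M$. In our frame, the derivative of an admissible map is within $C\delta$ in $C^1$ of the constant matrix $\operatorname{diag}(e,1,e^{-1},\Pi)$. This proves part 1.

For $\mathsf v$ in the cone, the image $\mathsf v_1$ satisfies

$$|\mathsf v_1^+|\ge(e-C\delta)|\mathsf v^+|,\qquad|\mathsf v_1'|\le(\sqrt\delta+C\delta)|\mathsf v^+| .$$

So the cone is preserved, and its vectors grow by a factor of at least $e^{1-\varepsilon/20}$.

Let $\mathsf v_i$ be the velocity after $i$ maps. Differentiating along the curve gives

$$|\dot{\mathsf v}_{i+1}|\le(e+C\delta)|\dot{\mathsf v}_i|+C\delta|\mathsf v_i|^2 .$$

Hence $\varkappa_i=\sup|\dot{\mathsf v}_i|/|\mathsf v_i|^2$ satisfies $\varkappa_{i+1}\le\varkappa_i/2+C\delta$. For large $N$ we get $\varkappa_k\le3C\delta$.

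Consider the functions $\chi\circ h\circ\varphi_s$, where $s\in[1,2]$ and $\chi$ is 1-Lipschitz with $\chi(0)=0$. They form a relatively compact subset of $C(M)$. By unique ergodicity there is a length $L_0$ such that their averages over every horocycle segment of length $L_0$ are within $\varepsilon/16$ of $\int\chi\circ h\,d\mathrm{vol}$.

Parametrize the final curve by $l$, where $dl=|\mathsf v_k^+|\,d\theta$, and cut it into pieces of $l$-length $L_0$. Since $dm_k/dl=\pm X^++O(\sqrt\delta)$, each piece stays within $C(L_0)\sqrt\delta$ of a horocycle segment. Since $|d\log|\mathsf v_k^+|/dl|\le\varkappa_k$, the density $d\theta/dl$ varies on a piece by a factor of at most $e^{3C\delta L_0}$. For small $\delta$, the $d\theta$-average of each test function over each complete piece is therefore within $\varepsilon/8$ of its integral.

The $\theta$-lengths of the pieces tend to zero uniformly. Replacing the Gaussian density by its average on each piece, and discarding the one incomplete piece, costs $o(1)$. Kantorovich duality finishes the proof. ∎

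## 7 Proof of Theorem 3.1

Since $\mathrm{vol}$ has no atoms, some measurable function on $M$ has law $\nu$. Approximate it in $L^1$ by a smooth $h:M\to(-1,1)$ with $\mathcal W_1(h_*\mathrm{vol},\nu)\le\varepsilon/4$. Choose $\delta\le\varepsilon/4$ as in Lemma 6.1. Apply Theorem 3.4 and Lemma 5.2, and set $\lambda=1/T$.

Fix $(p,r)\in\mathcal O$. Let $t_0>t_*$ be a time at which the solution of (2.2) lies in the interior of $\mathcal D$. Put $t_j=t_0+jT$ and $Z^j=Z_{\lfloor Nt_j\rfloor}$.

### 7.1 Confinement and the Variance Bound

The initial values of $(\ell,Q,b)$ are affine functions of a sum $S_N=N^{-1/2}\sum_i\mathsf X_i$ of independent, identically distributed, bounded, centred vectors. The coefficient of $S_N$ is $N^{1/2-\beta}$ in the $(\ell,Q)$ components. It is at most $\iota N^{1/2-\beta}$ in the $b$ components. Let $\bar Z_0=(0,0,\bar b)$ be the state corresponding to $S_N=0$.

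Call the initialization *good* if $|S_N|\le\log N$. By Hoeffding's inequality this has overwhelming probability.

Let $\hat{\mathcal D}$ be the product of $\mathcal D$ with a large fixed cube for $b$, and append the rescaled $b$ to the chart coordinates. For large $N$, the map $\Phi^N_T$ is admissible on $\hat{\mathcal D}$, with $\Pi$ the projection onto $b$. The chart distance and the Euclidean distance are comparable, uniformly in $N$.

The set $\Phi_T(\mathcal D)$ has positive distance from $\partial\mathcal D$, and $\iota N^{(1-\beta)/3}\to0$. So Lemma 5.1(1) and induction give the following, conditionally on any good initialization. With overwhelming probability, for all $t_j\le N^{(1-\beta)/3}$:

- the point $Z^j$ lies in $\hat{\mathcal D}$;
- the outer weights and $b$ have changed by $o(1)$.

Compare $Z^j$ with the deterministic point $\Phi^N_{t_j}(\bar Z_0)$. By Lemmas 5.1(1) and 6.1(1), with overwhelming probability their distance is at most

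$$CN^{1/2-\beta}e^{(1+\varepsilon/20)j}\log N .$$

Lemma 5.1(1) extends this bound to intermediate times and to $t\le t_0$. The outputs and the policy are bounded Lipschitz functions of $y$. This proves part 1 when $\lambda t\le\frac12\log N$. For larger $t$ the claimed bound exceeds $N^\varepsilon$, so it holds trivially.

### 7.2 Coupling with Random Maps

Let $t$ be as in part 2. Write $t=t_k+sT$ with $s\in[1,2]$, so that $k=\lambda t+O(1)$. Let $m(Z^k)$ be the $M$ coordinate of $Z^k$. By Lemma 5.1(1) and Definition 3.3(b), with overwhelming probability,

$$|Y^N_t-h(\varphi_sm(Z^k))|\le\delta+o(1).\tag{7.1}$$

Apply Lemma 5.1(2) to successive windows, using an optimal coupling conditionally on the past in each. On an enlarged probability space we obtain standard Gaussian vectors $\mathcal N_j$. Each is independent of everything before its window, and

$$Z^{j+1}=\Psi_j(Z^j)+\mathrm{err}_j,\qquad\Psi_j(z)=\Phi^N_T(z)+N^{-1/2}\Gamma(z)\mathcal N_j .$$

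The window $[0,t_0]$ is treated in the same way and is given the index $-1$.

By Lemma 5.2, $\Sigma$ is positive definite on $\mathcal D$, and also near $z=0$ for the first window. So $\Gamma$ is smooth there. Over any $O(\log N)$ consecutive windows, Markov's inequality shows that, with probability $1-o(1)$,

$$|\mathrm{err}_j|\le N^{-1/2-\varepsilon/5}\quad\text{and}\quad|\mathcal N_j|\le\log N\qquad\text{for all these }j .$$

When $|\mathcal N_j|\le\log N$, the maps $\Psi_j$ with $j\ge0$ are admissible. They preserve $\mathcal D$ in the $(y,Q)$ variables and move $b$ by $O(\iota)$. Hence the curves considered below stay in $\hat{\mathcal D}$.

Put $k_*=\lfloor(\frac12+\frac\varepsilon{10})\log N\rfloor$. Then

$$N^{-1/2-\varepsilon/5}e^{(1+\varepsilon/20)k_*}\to0,\qquad N^{-1/2}e^{(1-\varepsilon/20)k_*}\to\infty.\tag{7.2}$$

By the first limit and Lemma 6.1(1), deleting the errors in at most $k_*+1$ windows before $t_k$ changes $Z^k$ by $o(1)$. We distinguish two cases.

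**Case 1: $k\le k_*$.** Here the randomness comes from the initialization. Zhai's theorem [25] states that for independent, identically distributed centred vectors in $\mathbb R^q$ of norm at most $B$, the normalized sum $S_N$ is within

$$5\sqrt q\,B(1+\log N)/\sqrt N$$

of the Gaussian vector $\mathcal G$ with the same covariance, in the Wasserstein distance of order two. Perform this coupling before the others. Replacing $S_N$ by $\mathcal G$ changes $Z_0$ by $O(N^{-\beta}\log N)$ in mean. Since $\beta\ge\frac12+\varepsilon$, this error can be deleted as well. Thus, up to $o(1)$ in probability, $Z^k$ is the image of the Gaussian initial state under $\Psi_{k-1}\circ\dots\circ\Psi_{-1}$, and these maps are independent of $\mathcal G$.

The derivative of $\Phi_{t_0}$ at $0$ is invertible, so it sends some vector $\mathsf u$ to $X^+$. By Lemma 2.3, the $(\ell,Q)$ components of $\mathcal G$ have a positive definite covariance matrix $\Sigma_0$. Let $\theta$ be the scalar product of these components with $\Sigma_0^{-1}\mathsf u$, normalized to have variance one. Then

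$$\mathcal G=\theta\,\mathsf u'+\mathcal G',$$

where $\mathcal G'$ is independent of $\theta$, and the $(\ell,Q)$ part of $\mathsf u'$ is a positive multiple of $\mathsf u$.

Condition on $\mathcal G'$ and the $\mathcal N_j$, which we may assume have norm at most $\log N$. As $\theta$ ranges over $[-\log N,\log N]$, the state at time $t_0$ traces a curve with

$$\mathsf v=N^{1/2-\beta}(cX^++o(1)),\quad c>0,\qquad|\dot{\mathsf v}|=O(N^{1-2\beta}).$$

Since $k\ge(\beta-\frac12+\varepsilon)\log N-O(1)$, we have $N^{1/2-\beta}e^{(1-\varepsilon/20)k}\to\infty$. So Lemma 6.1(2) applies.

**Case 2: $k>k_*$.** Here the randomness comes from the samples. Let $j=k-k_*-1$, and condition on the past at time $t_j$, with $z=Z^j\in\hat{\mathcal D}$.

By (F1), the vector $X^+$ at $\Phi_Tz$ has no $y_{\mathcal S}$ component, and $1-y^2$ is bounded below at the active states. Therefore $X^+=\Gamma(z)\mathsf u$ for a vector $\mathsf u$ whose norm is bounded above and below, uniformly in $z$.

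Write $\mathcal N_j=\theta\,\mathsf u/\|\mathsf u\|_2+\mathcal N'$, with $\theta$ standard normal and independent of $\mathcal N'$. Condition also on $\mathcal N'$ and on the later Gaussian vectors, again of norm at most $\log N$. As $\theta$ varies, $\Psi_j(z)$ traces a straight segment. In the chart its velocity lies in the cone and has size of order $N^{-1/2}$, and $|\dot{\mathsf v}|=O(N^{-1})$. There remain $k_*$ admissible maps, so Lemma 6.1(2) applies by the second limit in (7.2).

In both cases, combine Lemma 6.1(2) with (7.1) and average over the conditioning. Since $Y_t^N$ is bounded, we obtain, uniformly in $t$,

$$\mathcal W_1(\operatorname{Law}(Y^N_t),\nu)\le\delta+\varepsilon/4+\varepsilon/4+o(1)\le\varepsilon .$$

This is part 2. Under the hypothesis of part 3 only Case 2 occurs, and its argument holds conditionally on every good initialization. This proves part 3. ∎

## 8 Conclusion

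When the rates have positive floors, the infinite-width actor-critic equations can be as complicated as any smooth flow. On an open set of Markov decision processes, the fluctuation scale $N^{1/2-\beta}$ then determines how long independent runs agree. Once that time has passed, the distribution across seeds is essentially the same for all the scalings considered. Exponential dependence on the training time is therefore unavoidable in general large-width variance bounds for this algorithm.

Our construction is not quantitative. The number of states may be very large, and $\lambda$, $J_1$ and the set $\mathcal O$ may be very small. We do not claim that chaos is typical in applications. The results also leave out the endpoints $\beta=1/2$ and $\beta=1$, and rates that decay to zero.

The mechanism needs both generalization between states and the force (2.3) that uncorrected exploration exerts at a deterministic policy. Importance weighting removes that force. Whether the lag of the critic alone can then produce the same loss of reproducibility is left open.

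## Appendix A. Proof of Lemma 2.3

For almost every choice of states, the $2n$ vectors $\xi$ are pairwise non-proportional. Suppose that $\sum_\xi c_\xi\sigma(w\cdot\xi)=0$ on the support of the inner weights. By analyticity this holds for all $w$.

Fix $\xi_0$. For each other $\xi$, differentiate in a direction orthogonal to $\xi$ but not to $\xi_0$. We obtain $c_{\xi_0}\sigma^{(2n-1)}\equiv0$. A bounded nonconstant function is not a polynomial, so $c_{\xi_0}=0$.

The Gram matrices of the functions $\sigma(w\cdot\xi)$ under the two initial laws are therefore positive definite. This gives the claims about $A$, $K$ and the initial covariance.

The weights are bounded, so the minor of $K$ with rows $I$ and columns $I'$ is a real analytic function of $(x_1,\dots,x_n)$. Choose the points indexed by $I$ so that their principal minor is positive. Place the points indexed by $I'\setminus I$ on top of those indexed by $I\setminus I'$. The minor then equals that principal minor up to sign. It is thus not identically zero, and its zero set has measure zero. ∎

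## Appendix B. Proof of Lemma 5.1

We work in the variables $(\ell,Q,b)$ and count steps from the start of the window. All coefficients and their derivatives are bounded uniformly in $\ell$.

*Part 1.* As long as the outer weights have moved by at most one, the empirical kernels are bounded. The discrete Grönwall inequality then bounds $Q$ on the window. By (2.1), the outer weights move by $O(N^{\beta-1})=O(\iota^2)$, which closes the argument for large $N$. Thus (5.1) holds throughout the window, and $b$ moves by $O(\iota)$.

We use the Poisson equation as in [4, 14]. Insert (5.2) into (5.1). The terms involving $\mathsf p$ telescope up to $O(1/N)$, because $Z$ moves by $O(1/N)$ per step. Hence

$$Z_k=z+\frac1N\sum_{i<k}\bar H(Z_i)+\frac1N\sum_{i<k}D_i+O(1/N),$$

where the $D_i=D(Z_i,\omega_i,\omega_{i+1})$ are bounded martingale differences. Azuma's and Grönwall's inequalities give part 1.

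*Part 2.* Doob's inequality gives $\mathbb E\max_k|Z_k-\Phi^N_{k/N}z|^2=O(1/N)$. Linearize $\bar H$ along the deterministic orbit $\Phi^Nz$ and solve the resulting linear recursion. The quadratic remainder is $O(1/N)$ in $L^1$. We then replace the propagators and the $D_i$ by their values at $\iota=0$. The difference is a martingale sum, and we obtain

$$\sqrt N\,(Z_{\mathrm{end}}-\Phi^N_{T'}z)=\mathsf S_{\mathrm{end}}+O(\iota)\ \text{ in }L^1,\qquad\mathsf S_k=N^{-1/2}\sum_{i<k}\mathsf J_{i/N}D^0_i .$$

We apply Lindeberg's method to $\mathsf S$. Let $\mathsf G_i$ be independent centred Gaussian vectors with covariances $N^{-1}\mathsf J_{i/N}\,\mathcal C(\Phi_{i/N}z)\,\mathsf J_{i/N}^\top$. For a smooth test function $\chi$, put $\chi_k(u)=\mathbb E\chi(u+\sum_{i\ge k}\mathsf G_i)$. Let $\mathcal C(Z_k,\omega_k)$ be the conditional covariance of $D_k^0$. Taylor's formula gives

$$\mathbb E[\chi_{k+1}(\mathsf S_{k+1})-\chi_k(\mathsf S_k)]=\frac1{2N}\mathbb E\operatorname{tr}\big[\mathsf T_k\big(\mathcal C(Z_k,\omega_k)-\mathcal C(\Phi_{k/N}z)\big)\big]+O(N^{-3/2}\|\nabla^3\chi\|_\infty),$$

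where $\mathsf T_k=\mathsf J_{k/N}^\top\nabla^2\chi_{k+1}(\mathsf S_k)\,\mathsf J_{k/N}$ is $\mathcal F_k$-measurable.

Sum over $k$. Replacing $\mathcal C(\Phi_{k/N}z)$ by $\mathcal C(Z_k)$ costs $O(\iota\|\nabla^2\chi\|_\infty)$. A second Poisson equation, with a bounded Lipschitz solution $\mathsf p'$, gives

$$\mathcal C(Z_k,\omega_k)-\mathcal C(Z_k)=\mathbb E[\mathsf p'(Z_k,\omega_k)-\mathsf p'(Z_k,\omega_{k+1})\mid\mathcal F_k].$$

Sum by parts, using $|\mathsf T_k-\mathsf T_{k-1}|\le C(N^{-1/2}\|\nabla^3\chi\|_\infty+N^{-1}\|\nabla^2\chi\|_\infty)$. The covariance of $\sum_i\mathsf G_i$ is $\Sigma(z)+O(1/N)$. It follows that

$$|\mathbb E\chi(\mathsf S_{\mathrm{end}})-\mathbb E\chi(\Sigma^{1/2}\mathcal N)|\le C\big(\iota\|\nabla^2\chi\|_\infty+N^{-1/2}\|\nabla^3\chi\|_\infty\big).$$

Now mollify a 1-Lipschitz function at scale $N^{-\varepsilon/4}$. The resulting bound on the $\mathcal W_1$ distance is

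$$C\big(N^{-\varepsilon/4}+\iota N^{\varepsilon/4}+N^{-1/2+\varepsilon/2}\big)\le CN^{-\varepsilon/4}.$$

Finally, the map $y=\tanh\ell$ is 1-Lipschitz. Linearizing it on the Gaussian side costs $O(1/N)$ in mean and produces the diagonal factor in $\Gamma$. ∎
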